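\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{mathrsfs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\myqedblock}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE \bf On-The-Fly Reachability of Unknown Control-Affine Systems: From One Lipschitz Estimate to Explicit Enclosures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the explicit a priori enclosure theorem of Djeumou, Vinod, Goubault, Putot, and Topcu. The theorem concerns control-affine systems with $n$ states and known Lipschitz bounds, summarized by a constant $\beta$. It solves the fixed-point equation of interval Taylor methods in closed form whenever the time step size satisfies $\sqrt{n}\beta\Delta t<1$. The original proof passes through Gr\"onwall's inequality and an exponential ansatz. We obtain the same set under the same hypotheses from a single inequality. Applied componentwise, this inequality gives an enclosure that is no larger and requires only $\beta\Delta t<1$. We show that this threshold for the fixed-point equation is sharp in the worst case over all systems with the given Lipschitz bounds. Finally, under the same condition and for controls that are continuously differentiable within the step, we derive the reachable set formula of \texttt{DaTaReach} without differentiating the dynamics.
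\end{abstract}

\section{Introduction}

Suppose that a controller must predict the next state of a system whose model has just become invalid. It knows only bounds on the vector field and on how fast the field varies. Before making the prediction, it needs a set that the state cannot leave during the coming time step. This paper is about how little is needed to prove that such a set is correct.

Djeumou, Vinod, Goubault, Putot, and Topcu~\cite{source} address this scenario for Lipschitz control-affine systems with the algorithm \texttt{DaTaReach}. The main theorem behind its correctness and termination,~\cite[Theorem~2]{source}, gives the required set in closed form under an explicit bound on the time step size. The set then enters the over-approximation of the reachable set~\cite[Theorem~3]{source}, on which their controller is built.

The proof in~\cite{source} uses three lemmas. It bounds the variation of the vector field, applies Gr\"onwall's inequality, and integrates by parts to bound the motion of a trajectory. Then, it multiplies the resulting exponential by a free parameter and solves two families of inequalities for that parameter. The exponential cancels in the final formula.

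We observe that the theorem is a statement about a map on intervals, so its proof needs no trajectories. Specifically, if the speed is at most $M$ on the initial set, then it is at most $M+\sqrt{n}\beta r$ on that set enlarged by $r$. The radius in~\cite{source} is exactly the solution of $r=\Delta t\,(M+\sqrt{n}\beta r)$.

\noindent\textbf{Contributions.}
First, we prove~\cite[Theorem~2]{source} at full strength from this observation (Theorem~\ref{thm:main}). The proof uses only the triangle inequality and the Lipschitz bounds. Then, we use the same estimate for two further results, neither of which is needed for the first. Theorem~\ref{thm:sharp} weakens the step size condition to $\beta\Delta t<1$, which is optimal for the fixed-point equation in the worst case. Theorem~\ref{thm:reach} recovers~\cite[Theorem~3]{source} under this weaker condition, for controls that are $\mathscr{C}^1$ within the step as in~\cite{source}. We do not revisit the processing of data, the refinements from side information, or the control results of~\cite{source}.

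\noindent\textbf{Related work.}
The closest work is~\cite{source}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. Our Lipschitz estimate appears in the proof of its Lemma~5, and its closing argument also compares the field on the enlarged set with the field on the initial set. We keep these two ingredients and show that they suffice. The conference version~\cite{conf} derives the reachable set formula from a second-order Taylor expansion for $\mathscr{C}^1$ dynamics. Both~\cite{conf} and the sequel~\cite{sequel} state this formula with an implicitly defined enclosure. The underlying differential inclusion has since been used for barrier functions~\cite{mesbah}.

The fixed-point test for enclosures is classical in validated integration~\cite{moore,nedialkov}. For known smooth dynamics, Zhang and Yap~\cite[Lemma~7]{zhang} fix an enlargement first and then compute a step size from bounds over the enlarged set. The mechanism of our proof is also classical. It is the invariant-ball estimate associated with Banach's contraction principle~\cite{banach}: a map with Lipschitz constant $\kappa<1$ that moves a point by $a$ preserves the ball of radius $a/(1-\kappa)$ about that point.

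Enclosure methods for differential inclusions are developed in~\cite{kapela,zivanovic}. Kapela and Zgliczy\'nski~\cite{kapela} use componentwise estimates, and they warn that enclosing equations with constant uncertain parameters need not enclose an inclusion. Theorem~\ref{thm:reach} therefore treats all absolutely continuous solutions. Its proof borrows the parametrization of a set-valued map by Lipschitz selections~\cite{aubin} and the uniqueness argument of the Picard--Lindel\"of theorem. We prove everything that we use.

\section{Preliminaries}

We follow the notation of~\cite{source}. Absolute values of vectors and inequalities between vectors are componentwise.

\subsection{Interval Analysis}

An interval $\mathcal{A}=[\underline{\mathcal{A}},\overline{\mathcal{A}}]\in\mathbb{IR}^n$ is a product of $n$ nonempty compact real intervals. Its magnitude is the vector $|\mathcal{A}|=\max\{|\underline{\mathcal{A}}|,|\overline{\mathcal{A}}|\}$, and $\|\mathcal{A}\|_p$ is the $p$-norm of $|\mathcal{A}|$. Sums and products of interval vectors and matrices are those of interval arithmetic~\cite{moore}, so they contain all sums and products of their elements.

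The state domain $\mathcal{X}\subseteq\mathbb{R}^n$ is a product of closed real intervals, bounded or not. For a function $f$ on $\mathcal{X}$, its range over $\mathcal{A}$ is $\mathscr{R}(f,\mathcal{A})=\{f(x)\mid x\in\mathcal{A}\cap\mathcal{X}\}$. An \emph{interval extension} of $f$ is an interval-valued map $\boldsymbol{f}$ with $\mathscr{R}(f,\mathcal{A})\subseteq\boldsymbol{f}(\mathcal{A})$ whenever $\mathcal{A}$ meets $\mathcal{X}$. For $\mathcal{A}\subseteq\mathcal{X}$, these are the definitions of~\cite{source}. The intersection lets us also treat enclosures that extend beyond $\mathcal{X}$.

\subsection{Projection onto an Interval}

Let $\pi_{\mathcal{A}}(x)$ be the point of $\mathcal{A}$ nearest to $x$, obtained by clipping each coordinate. If $x\in\mathcal{A}+[-d,d]$ with $d\in\mathbb{R}^n_+$, then $|x-\pi_{\mathcal{A}}(x)|\le d$. If $x\in\mathcal{X}$ and $\mathcal{A}$ contains some $z\in\mathcal{X}$, then $\pi_{\mathcal{A}}(x)\in\mathcal{X}$, because each of its coordinates lies between those of $x$ and $z$.

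\section{Problem Statement}

We study the system
\begin{equation}\label{eq:sys}
\dot{x}=h(x,u)=f(x)+G(x)u,
\end{equation}
with unknown $f:\mathcal{X}\to\mathbb{R}^n$ and $G:\mathcal{X}\to\mathbb{R}^{n\times m}$.

\begin{assumption}[\textsc{Lipschitz bounds}]\label{ass:lip}
We are given $L_f\in\mathbb{R}^n_+$ and $L_G\in\mathbb{R}_+^{n\times m}$ such that, entrywise for all $x,y\in\mathcal{X}$,
\begin{align*}
|f(x)-f(y)|&\le L_f\|x-y\|_2,\\
|G(x)-G(y)|&\le L_G\|x-y\|_2.
\end{align*}
\end{assumption}

We consider one time step, shift it to $[0,\Delta t]$ with $\Delta t>0$, and drop the step index. The initial state lies in an interval $\mathcal{R}\in\mathbb{IR}^n$ that meets $\mathcal{X}$. During the step, the control takes values in $\mathcal{V}\in\mathbb{IR}^m$. Define
\begin{equation*}
\lambda=L_f+L_G|\mathcal{V}|\in\mathbb{R}^n_+,\qquad \beta=\|\lambda\|_2.
\end{equation*}
In~\cite{source}, the objects $\mathcal{R}$, $\mathcal{V}$, and $\beta$ are written $\mathcal{R}_i^+$, $\boldsymbol{v}([t_i,t_i+\Delta t])$, and $\beta_i$. By the triangle inequality, for all $x,y\in\mathcal{X}$ and $u\in\mathcal{V}$,
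\begin{align}
|h(x,u)-h(y,u)|&\le|f(x)-f(y)|+|G(x)-G(y)|\,|u|\nonumber\\
&\le\lambda\|x-y\|_2.\label{eq:lip}
\end{align}

\begin{problem}[\textsc{A priori rough enclosure}]\label{prob}
Given $L_f$, $L_G$, and interval extensions $\boldsymbol{f}$, $\boldsymbol{G}$ of $f$, $G$, find in closed form an interval $\mathcal{S}$ that solves the fixed-point equation
\begin{equation}\label{eq:fix}
\mathcal{R}+[0,\Delta t]\,\mathscr{R}(h,\mathcal{S}\times\mathcal{V})\subseteq\mathcal{S}.
\end{equation}
\end{problem}

We write $\boldsymbol{h}(\mathcal{A})=\boldsymbol{f}(\mathcal{A})+\boldsymbol{G}(\mathcal{A})\mathcal{V}$. This interval contains $h(x,u)$ for all $x\in\mathcal{A}\cap\mathcal{X}$ and $u\in\mathcal{V}$.

\section{Enclosures and Over-Approximations of the Reachable Set}

We first solve Problem~\ref{prob} with the set proposed in~\cite{source}. Then, we sharpen the step size condition and derive the over-approximation of the reachable set.

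\subsection{The Explicit a Priori Rough Enclosure}

\begin{theorem}[\textsc{Explicit enclosure, Theorem 2 of}~\cite{source}]\label{thm:main}
Let Assumption~\ref{ass:lip} hold, let $\boldsymbol{f}$ and $\boldsymbol{G}$ be any interval extensions of $f$ and $G$, and suppose that $\sqrt{n}\beta\Delta t<1$. Then,
\begin{equation}\label{eq:cube}
\mathcal{S}=\mathcal{R}+r[-1,1]^n,\qquad
r=\frac{\Delta t\,\|\boldsymbol{h}(\mathcal{R})\|_\infty}{1-\sqrt{n}\beta\Delta t},
\end{equation}
solves the fixed-point equation~\eqref{eq:fix}.
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app}. Intuitively, $r$ is the distance covered in one step at the speed bound that~\eqref{eq:lip} gives on $\mathcal{S}$.

\begin{remark}[\textsc{Degenerate cases}]
The argument in~\cite{source} divides by $\beta$ and by $\sup_{x\in\mathcal{R}}\|f(x)+|G(x)|\,|\mathcal{V}|\|_2$. Both can vanish, the latter for example when $f\equiv-1$, $G\equiv1$, and $\mathcal{V}=[-1,1]$. Our proof needs no separate treatment of these cases.
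\end{remark}

\subsection{Sharp Bound on the Time Step Size}

The factor $\sqrt{n}$ comes from enlarging all coordinates by the same amount. It disappears when each coordinate has its own radius.

\begin{theorem}[\textsc{Componentwise enclosure}]\label{thm:sharp}
Let Assumption~\ref{ass:lip} hold, let $\boldsymbol{f}$ and $\boldsymbol{G}$ be any interval extensions of $f$ and $G$, and suppose that $\beta\Delta t<1$. Then, $\mathcal{S}=\mathcal{R}+[-d,d]$ solves~\eqref{eq:fix}, where
\begin{equation}\label{eq:box}
d=\Delta t\,\big(|\boldsymbol{h}(\mathcal{R})|+\rho\lambda\big),\qquad
\rho=\frac{\Delta t\,\|\boldsymbol{h}(\mathcal{R})\|_2}{1-\beta\Delta t}.
\end{equation}
If $\sqrt{n}\beta\Delta t<1$, this set is contained in the set~\eqref{eq:cube}.

Conversely, for any $L_f$, $L_G$, $\mathcal{R}$, $\mathcal{V}$, and $\Delta t$ with $\beta\Delta t\ge1$, there are $f$ and $G$ satisfying Assumption~\ref{ass:lip} for which no interval $\mathcal{S}\subseteq\mathcal{X}$ solves~\eqref{eq:fix}, even if $\mathcal{X}=\mathbb{R}^n$.
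\end{theorem}

The proof, in Appendix~\ref{app}, repeats that of Theorem~\ref{thm:main} with vectors in place of scalars. Since $\mathcal{V}$ may depend on the step, we also record conditions that involve only the control set. The first is~\cite[Corollary~1]{source}.

\begin{corollary}
Let $\mathcal{V}\subseteq\mathcal{U}\in\mathbb{IR}^m$ and $\beta_\infty=\|L_f+L_G|\mathcal{U}|\|_2$. The step size condition of Theorem~\ref{thm:main} holds if $\sqrt{n}\beta_\infty\Delta t<1$, and that of Theorem~\ref{thm:sharp} holds if $\beta_\infty\Delta t<1$.
\end{corollary}

\begin{proof}
Since $|\mathcal{V}|\le|\mathcal{U}|$, we have $\beta\le\beta_\infty$.
\end{proof}

\begin{example}[\textsc{Unicycle system}]
For the unicycle of~\cite[Example~2]{source} with $\mathcal{V}=[-3,3]\times[-\pi,\pi]$, we have $\lambda=(3.31,\,3.31,\,0.01+0.1\pi)$ and $\beta\approx4.69$. Theorem~\ref{thm:sharp} raises the limit on $\Delta t$ from about $0.123$ to about $0.213$. For $\Delta t=0.1$ and $|\boldsymbol{h}(\mathcal{R})|=(3,3,\pi)$, it replaces $r\approx1.68$ by $d\approx(0.63,\,0.63,\,0.35)$.
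\end{example}

\subsection{Derivative-Free Method for Differential Inclusions}

From its data, \texttt{DaTaReach} produces finitely many points $\tilde{x}_j$ with intervals $C_{\mathcal{F}_j}\in\mathbb{IR}^n$ and $C_{\mathcal{G}_j}\in\mathbb{IR}^{n\times m}$. With $\delta_j(\mathcal{A})=\max_{z\in\mathcal{A}}\|z-\tilde{x}_j\|_2$, its interval maps are
\begin{equation}\label{eq:data}
\begin{aligned}
\boldsymbol{f}(\mathcal{A})&=\bigcap\nolimits_j\big(C_{\mathcal{F}_j}+\delta_j(\mathcal{A})[-L_f,L_f]\big),\\
\boldsymbol{G}(\mathcal{A})&=\bigcap\nolimits_j\big(C_{\mathcal{G}_j}+\delta_j(\mathcal{A})[-L_G,L_G]\big).
\end{aligned}
\end{equation}

Given a control $u:[0,\Delta t]\to\mathcal{V}$, a \emph{trajectory} is an absolutely continuous function $x:[0,\Delta t]\to\mathcal{X}$ with $x(0)\in\mathcal{R}$, in either of the following settings.
\begin{itemize}
\item[(a)] The function $x$ solves~\eqref{eq:sys} almost everywhere, Assumption~\ref{ass:lip} holds, and $\boldsymbol{f}$, $\boldsymbol{G}$ are any interval extensions of $f$, $G$.
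\item[(b)] The function $x$ solves $\dot{x}\in\boldsymbol{f}(x)+\boldsymbol{G}(x)u$ almost everywhere, where $\boldsymbol{f}$, $\boldsymbol{G}$ are given by~\eqref{eq:data} and, as in~\cite{source}, are nonempty at every point of $\mathcal{X}$.
\end{itemize}

The interval Jacobians of~\cite{source} have the entries $(\mathcal{J}_f)_{k,p}=(L_f)_k[-1,1]$ and $(\mathcal{J}_G)_{k,l,p}=(L_G)_{k,l}[-1,1]$, and $(\mathcal{J}_G\mathcal{V})_{k,p}=\sum_l(\mathcal{J}_G)_{k,l,p}(\mathcal{V})_l$. Thus, every entry in row $k$ of $\mathcal{J}_f+\mathcal{J}_G\mathcal{V}$ is $[-\lambda_k,\lambda_k]$, and for any $\mathcal{A}\in\mathbb{IR}^n$,
\begin{equation}\label{eq:jac}
(\mathcal{J}_f+\mathcal{J}_G\mathcal{V})\mathcal{A}=\|\mathcal{A}\|_1[-\lambda,\lambda].
\end{equation}

\begin{theorem}[\textsc{Reachable set over-approximation}]\label{thm:reach}
Suppose that $\beta\Delta t<1$. Let $\mathcal{S}$ be the set~\eqref{eq:cube} (provided that $\sqrt{n}\beta\Delta t<1$), the set defined by~\eqref{eq:box}, or any interval with $\mathcal{R}+[0,\Delta t]\,\boldsymbol{h}(\mathcal{S})\subseteq\mathcal{S}$. Then, in settings (a) and (b), every trajectory remains in $\mathcal{S}$ and satisfies
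\begin{equation}\label{eq:first}
x(\Delta t)\in\mathcal{R}+\boldsymbol{h}(\mathcal{S})\Delta t.
\end{equation}
Suppose further that $u$ is $\mathscr{C}^1$ on $[0,\Delta t)$, with $u(0)\in\mathcal{V}_0$ and $\dot{u}(t)\in\mathcal{V}^{(1)}$ for intervals $\mathcal{V}_0,\mathcal{V}^{(1)}\in\mathbb{IR}^m$. Then,
\begin{align}
x(\Delta t)\in\mathcal{R}&+\big(\boldsymbol{f}(\mathcal{R})+\boldsymbol{G}(\mathcal{R})\mathcal{V}_0\big)\Delta t\nonumber\\
&+(\mathcal{J}_f+\mathcal{J}_G\mathcal{V})\,\boldsymbol{h}(\mathcal{S})\frac{\Delta t^2}{2}\nonumber\\
&+\boldsymbol{G}(\mathcal{S})\mathcal{V}^{(1)}\frac{\Delta t^2}{2}.\label{eq:second}
\end{align}
\end{theorem}

Formula~\eqref{eq:second} is that of~\cite[Theorem~3]{source}, and~\eqref{eq:first} is that of~\cite[Corollary~2]{source}. The regularity of $u$ within the step is also required there; see~\cite[Remark~2]{source}. We prove Theorem~\ref{thm:reach} in Appendix~\ref{app}. By~\eqref{eq:jac}, the Jacobian term is the estimate~\eqref{eq:lip} in interval notation, so the proof needs no second derivative of the trajectory.

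\section{Conclusion}

For control-affine systems with known Lipschitz bounds, the explicit enclosure of~\cite{source} follows from one inequality. The same inequality gives the worst-case sharp condition $\beta\Delta t<1$ for the fixed-point equation. Under that condition, and for controls that are $\mathscr{C}^1$ within the step, it also gives the reachable set formula of \texttt{DaTaReach} for every solution in $\mathcal{X}$ of the data-driven differential inclusion.

\appendices
\section{}\label{app}

This appendix contains the proofs of the three theorems.

\section*{Proof of Theorem~\ref{thm:main}}

Let $x\in\mathcal{S}\cap\mathcal{X}$, $u\in\mathcal{V}$, and $y=\pi_{\mathcal{R}}(x)$. Then, $h(y,u)\in\boldsymbol{h}(\mathcal{R})$ and $\|x-y\|_2\le\sqrt{n}\,r$. By~\eqref{eq:lip}, the bound $\|\lambda\|_\infty\le\beta$, and the definition of $r$,
\begin{equation*}
\Delta t\,\|h(x,u)\|_\infty\le\Delta t\,\big(\|\boldsymbol{h}(\mathcal{R})\|_\infty+\sqrt{n}\beta r\big)=r.
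\end{equation*}
Hence, $[0,\Delta t]\,\mathscr{R}(h,\mathcal{S}\times\mathcal{V})\subseteq r[-1,1]^n$, and adding $\mathcal{R}$ gives~\eqref{eq:fix}.
\myqedblock

\section*{Proof of Theorem~\ref{thm:sharp}}

By~\eqref{eq:box}, we have $\|d\|_2\le\Delta t\,(\|\boldsymbol{h}(\mathcal{R})\|_2+\beta\rho)=\rho$. Thus, every $x\in\mathcal{S}\cap\mathcal{X}$ satisfies $\|x-\pi_{\mathcal{R}}(x)\|_2\le\rho$. For $u\in\mathcal{V}$, the estimate~\eqref{eq:lip} gives
\begin{equation*}
\Delta t\,|h(x,u)|\le\Delta t\,\big(|\boldsymbol{h}(\mathcal{R})|+\rho\lambda\big)=d,
\end{equation*}
which proves~\eqref{eq:fix}. If $\sqrt{n}\beta\Delta t<1$, comparing numerators and denominators gives $\rho\le\sqrt{n}\,r$. Therefore, $\|d\|_\infty\le\Delta t\,(\|\boldsymbol{h}(\mathcal{R})\|_\infty+\sqrt{n}\beta r)=r$, which proves the containment.

For the converse, pick $u^\star\in\mathcal{V}$ with $|u^\star|=|\mathcal{V}|$, and let $\mathbf{1}$ be the vector of ones. The functions
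\begin{align*}
f(x)&=\mathbf{1}+L_f\|x-\overline{\mathcal{R}}\|_2,\\
(G(x))_{k,l}&=\operatorname{sign}(u^\star_l)\,(L_G)_{k,l}\|x-\overline{\mathcal{R}}\|_2
\end{align*}
satisfy Assumption~\ref{ass:lip}, and $h(x,u^\star)=\mathbf{1}+\lambda\|x-\overline{\mathcal{R}}\|_2$. Suppose that an interval $\mathcal{S}\subseteq\mathcal{X}$ solves~\eqref{eq:fix}. Then, $\overline{\mathcal{R}}+\Delta t\,h(\overline{\mathcal{S}},u^\star)\le\overline{\mathcal{S}}$, so $e=\overline{\mathcal{S}}-\overline{\mathcal{R}}$ satisfies
\begin{equation*}
e\ge\Delta t\,\big(\mathbf{1}+\lambda\|e\|_2\big).
\end{equation*}
Taking norms gives $\|e\|_2>\beta\Delta t\,\|e\|_2$, which is impossible when $\beta\Delta t\ge1$.
\myqedblock

\section*{Proof of Theorem~\ref{thm:reach}}

Call a pair $(f,G)$ \emph{consistent} if it satisfies Assumption~\ref{ass:lip} and has $\boldsymbol{f}$, $\boldsymbol{G}$ as interval extensions. The set $\mathcal{S}$ contains $\mathcal{R}$ and solves~\eqref{eq:fix} for every consistent pair. This follows from Theorem~\ref{thm:main}, from Theorem~\ref{thm:sharp}, or from $\mathscr{R}(h,\mathcal{S}\times\mathcal{V})\subseteq\boldsymbol{h}(\mathcal{S})$, according to the choice of $\mathcal{S}$.

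First, we show that for almost every $t$ there is a consistent pair $(f_t,G_t)$ whose vector field $h_t$ satisfies
\begin{equation}\label{eq:select}
\dot{x}(t)=h_t(x(t),u(t)).
\end{equation}
In setting (a), take $(f,G)$. In setting (b), consider one entry of~\eqref{eq:data} at a variable point $z\in\mathcal{X}$, and let $L$ be the corresponding entry of $L_f$ or $L_G$. Its lower endpoint is a maximum, and its upper endpoint a minimum, of finitely many $L$-Lipschitz functions of $z$. Thus, every fixed convex combination of the two endpoints is $L$-Lipschitz. It also lies in the same entry of $\boldsymbol{f}(\mathcal{A})$ or $\boldsymbol{G}(\mathcal{A})$ whenever $z\in\mathcal{A}$, since $\|z-\tilde{x}_j\|_2\le\delta_j(\mathcal{A})$. Any choice of one weight per entry therefore gives a consistent pair. Each entry occurs only once in $\boldsymbol{f}(x(t))+\boldsymbol{G}(x(t))u(t)$, so $\dot{x}(t)=a+Bu(t)$ for some $a\in\boldsymbol{f}(x(t))$ and $B\in\boldsymbol{G}(x(t))$. The weights that reproduce $a$ and $B$ at $x(t)$ give~\eqref{eq:select}. We only integrate $\dot{x}$ below, so $h_t$ need not be measurable in $t$.

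Next, we show that $x$ remains in $\mathcal{S}$. The interval
\begin{equation*}
\mathcal{W}=\tfrac{1}{\Delta t}\big[\underline{\mathcal{S}}-\underline{\mathcal{R}},\ \overline{\mathcal{S}}-\overline{\mathcal{R}}\big]
\end{equation*}
consists of the vectors $w$ with $\mathcal{R}+\Delta t\,w\subseteq\mathcal{S}$. It contains $0$ and, by~\eqref{eq:fix}, it contains $h_t(\pi_{\mathcal{S}}(x(t)),u(t))$. Let $D$ be the maximum of $\|x(t)-\pi_{\mathcal{S}}(x(t))\|_2$ over $[0,\Delta t]$. By~\eqref{eq:lip} and~\eqref{eq:select}, $\dot{x}(t)\in\mathcal{W}+D[-\lambda,\lambda]$ almost everywhere. Integrating gives, for all $t\in[0,\Delta t]$,
\begin{equation*}
x(t)\in\mathcal{R}+t\mathcal{W}+tD[-\lambda,\lambda]\subseteq\mathcal{S}+\Delta t\,D[-\lambda,\lambda].
\end{equation*}
Hence, $D\le\beta\Delta t\,D$, which forces $D=0$. It follows that $\dot{x}(t)\in\boldsymbol{h}(\mathcal{S})$ almost everywhere. This proves~\eqref{eq:first} and, with $x_0=x(0)$, the bound $\|x(t)-x_0\|_2\le t\,\|\boldsymbol{h}(\mathcal{S})\|_1$.

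Finally, since $h_t$ is affine in the control,
\begin{align*}
\dot{x}(t)={}&h_t(x_0,u(0))\\
&+\big(h_t(x(t),u(t))-h_t(x_0,u(t))\big)\\
&+G_t(x_0)\big(u(t)-u(0)\big).
\end{align*}
The first term lies in $\boldsymbol{f}(\mathcal{R})+\boldsymbol{G}(\mathcal{R})\mathcal{V}_0$. The second lies in $t\,\|\boldsymbol{h}(\mathcal{S})\|_1[-\lambda,\lambda]$ by~\eqref{eq:lip}. The third lies in $t\,\boldsymbol{G}(\mathcal{S})\mathcal{V}^{(1)}$, because $x_0\in\mathcal{S}$ and $u(t)-u(0)\in t\,\mathcal{V}^{(1)}$. Integrating the resulting lower and upper bounds on $\dot{x}$ over $[0,\Delta t]$ and using~\eqref{eq:jac} gives~\eqref{eq:second}.
\myqedblock

\end{document}
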